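\documentclass[english]{article}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\I}{\mathcal{I}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Pb}{\mathcal{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CVaR}{\mathrm{CVaR}}

\title{Stationary Equilibria for Markov Games with Risk Preferences:\\ A Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the main theorem of Huang, Pham and Haskell, which asserts that finite discounted Markov games with time-consistent risk preferences have stationary equilibria. As printed, the theorem is false: it fails in a one-state $2\times2$ game with conditional value-at-risk. The cause is that a player's own randomization is pooled with the risk from the transitions and from the other players. When a player's own draw is evaluated as a separate stage, by its expectation or by any law-invariant risk measure, we prove existence with no added hypothesis. The proof takes about a page. It encodes strategies and values in one vector and applies Brouwer's theorem to an explicit map of a cube. The same argument proves the printed statement for risk measures with convex level sets, and we show that this condition is necessary.
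\end{abstract}

\section{Introduction}

In a Markov game, several players jointly control a Markov chain and each pays a stream of discounted costs. If the game is finite and the players are risk-neutral, then a stationary equilibrium exists \cite{Fink}. Huang, Pham and Haskell \cite{HPH} replace expected costs by nested risk measures in the sense of \cite{Rus}. Their main result \cite[Theorem 1]{HPH} asserts that stationary equilibria still exist.

That statement cannot be proved as printed, because it has counterexamples. The abstract and introduction of \cite{HPH} describe risk that comes from the transitions and from the \emph{other} players' randomization. The formulas, however, put the player's \emph{own} randomization under the same risk measure, and best responses then need not form a convex set. In this paper we give a short proof of a corrected theorem, and we determine the risk measures for which the printed version is true. We do not treat the $Q$-learning algorithm of \cite{HPH}.

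\paragraph{Risk Preferences and Mixed Strategies}
The obstruction is known for one-shot games. Crawford \cite{Crawford} observed that players who violate the independence axiom may refuse to randomize, and he restored existence through \emph{equilibrium in beliefs}. Nonexistence under risk aversion is studied in \cite{FP}. For conditional value-at-risk (CVaR), Mavronicolas and Monien \cite{MM} use concavity in the probabilities to give a game without equilibrium at every confidence level. Our counterexample is a variant of their result.

Evaluating the risk of each pure action and then averaging is called action-dependent risk aversion in \cite{MPS}, where existence is proved for matrix games; see also \cite{LMZ}. Our correction carries this idea, and Crawford's, to the model of \cite{HPH}. Preferences that guarantee an equilibrium in every game are characterized in \cite{AT} for a different model, with incomplete information.

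\paragraph{Fixed Point Proofs}
The argument in \cite{HPH} follows \cite{Fink}. It solves each player's control problem, shows that the optimal value depends continuously on the opponents' strategies, and checks the hypotheses of Kakutani's theorem. It also uses perturbation bounds for the extreme points of polyhedra. For risk-neutral games, a standard shorter route applies Kakutani's theorem to strategies and values together; see \cite{Sorin} for the classical theory. There are also proofs by Brouwer's theorem. One uses Nash's map and the continuity of the discounted value in the strategies \cite{Deng}. A recent one uses projected policy gradients, a gradient domination inequality and a limit in the initial distribution \cite{BPV}.

We use the change of variables of Kohlberg and Mertens \cite{KM} and G\"ul, Pearce and Stacchetti \cite{GPS}. It also underlies the Newton method that Govindan and Wilson extended to stochastic games \cite{GW}. In these variables a single threshold both normalizes a mixed strategy and serves as the continuation value.

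\paragraph{Contributions of This Work}
\begin{enumerate}
\item We prove the corrected existence theorem under the hypotheses of \cite{HPH} (Theorem \ref{thm:main}). The proof needs no best response correspondence, no regularity of the discounted value in the strategies, and no perturbation theory for polyhedra. The equilibrium conditions follow from the identity $z+(v-z)^+=\max\{z,v\}$. The only outside results used are the fixed point theorems of Banach and Brouwer.
\item We show that the printed statement holds for a risk measure exactly when its level sets are convex (Theorem \ref{thm:sharp}). Our proof therefore gives the printed statement for every risk measure for which it is true.
\item We give an explicit counterexample to the printed statement and locate the error in its proof (Section \ref{sec:example}).
\end{enumerate}

\section{Risk-aware Markov Games}

A game has finite sets of players $\I$, states $\St$ and actions $\A^i$, with $\A:=\times_{i\in\I}\A^i$. It also has a transition kernel $P(\cdot\,|\,s,a)$, costs $c^i(s,a)$ and a discount factor $\gamma\in(0,1)$. Let $\Pb(\cdot)$ denote the set of distributions on a finite set. A stationary strategy of player $i$ is an element $x^i=(x^i_s)_{s\in\St}$ of $\X^i:=\Pb(\A^i)^{\St}$, and a multi-strategy is an element $x=(x^i,x^{-i})$ of $\X:=\times_i\X^i$. We identify $x_s$ with the product distribution on $\A$, and an action with its point mass.

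By a \emph{risk measure} we mean a real functional $\rho$ on random variables with finitely many values which is monotone and satisfies $\rho(0)=0$ and $\rho(X+t)=\rho(X)+t$ for $t\in\R$. In particular, $\rho(X)$ lies between the least and the greatest value that $X$ takes with positive probability. Positive homogeneity, which is also assumed in \cite{HPH}, is not needed.

Player $i$ has a risk measure $\rho^i$. Given continuation values $w\in\R^{\St}$, the one-step risk in \cite{HPH} is
\begin{equation}\label{eq:joint}
\psi^i_s(x_s,w):=\rho^i\big(c^i(s,A)+\gamma\,w(S')\big),\qquad A\sim x_s,\quad S'\sim P(\cdot\,|\,s,A).
\end{equation}
We call this \emph{joint} evaluation. Under \emph{sequential} evaluation, the player applies $\rho^i$ to the transition and the other players' actions given his own action. He then evaluates his own draw with a law-invariant risk measure $\sigma^i$:
\begin{equation}\label{eq:seq}
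\hat\psi^i_s(x_s,w):=\sigma^i\big(y(A^i)\big),\qquad A^i\sim x^i_s,\quad y(a^i):=\psi^i_s(a^i,x^{-i}_s,w).
\end{equation}
The choice $\sigma^i=\E$ leaves exactly the two sources of risk named in the abstract of \cite{HPH}. The choice $\sigma^i=\rho^i$ keeps the player averse to his own randomization, and nests the risks in the order in which he observes them. The two evaluations agree whenever $x^i_s$ is pure.

Fix $x$ and $i$, and let $T$ be either of the operators $w\mapsto(\psi^i_s(x_s,w))_{s\in\St}$ and $w\mapsto(\hat\psi^i_s(x_s,w))_{s\in\St}$. It is monotone and satisfies $T(w+t)=Tw+\gamma t$ for constants $t$, so it is a $\gamma$-contraction in the supremum norm. Its fixed point, the limit of the nested risks $T^nw$, is the \emph{discounted risk} of player $i$. We denote it by $J^i(x)$ under joint evaluation and by $\hat J^i(x)$ under sequential evaluation.\footnote{The text after Eq.~(1) of \cite{HPH} groups each action with the transition before it. The Bellman equations, the assumption and the proof there group it with the transition after it, as we do. The two conventions coincide when there is one state, so the counterexample in Section \ref{sec:example} applies to both.} By monotonicity,
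\begin{equation}\label{eq:compare}
Tw\ge w\ \Longrightarrow\ \lim_nT^nw\ge Tw\ge w,
\end{equation}
and the same holds with all inequalities reversed.

\begin{definition}
A multi-strategy $x\in\X$ is a \emph{joint equilibrium} if
\[
J^i_s(x)\le J^i_s(u^i,x^{-i}),\qquad\forall s\in\St,\ u^i\in\X^i,\ i\in\I.
\]
It is an \emph{equilibrium under sequential evaluation} if the same holds with $\hat J$ in place of $J$.
\end{definition}

Joint equilibria are the risk-aware Markov perfect equilibria of \cite[Definition 1]{HPH}.

\paragraph{Existence of Stationary Equilibria}
For $q\in\Pb(\A)$, let $P_s(q)$ be the distribution $q(a)P(k\,|\,s,a)$ on $\A\times\St$. As in \cite{HPH}, the risk measures are given in dual form, with risk envelopes $\M^i_s$ and penalties $b^i_s$:
\begin{equation}\label{eq:dual}
\psi^i_s(x_s,w)=\sup_{\mu\in\M^i_s(P_s(x_s))}\Big\{\sum_{a,k}\mu(a,k)\big(c^i(s,a)+\gamma\,w(k)\big)-b^i_s(\mu)\Big\}.
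\end{equation}
The following is \cite[Assumption 1]{HPH}.

\begin{assumption}\label{as}
(i) Each $\rho^i$ depends only on the law of its argument.

(ii) There are matrices $A^i_{s,m}$, linear maps $f_m$ and constants $h^i_{s,m}$ such that
\[
\M^i_s(p)=\big\{\mu\in\Pb(\A\times\St):\ A^i_{s,m}\,\mu+f_m(p)\ge h^i_{s,m},\ m=1,\dots,M\big\}.
\]

(iii) Each $b^i_s:\Pb(\A\times\St)\to\R$ is convex and Lipschitz.
\end{assumption}

\begin{example}
For $\alpha\in[0,1)$, the constraint $\mu\le p/(1-\alpha)$ with zero penalty gives
\begin{equation}\label{eq:cvar}
\CVaR_\alpha(X)=\min_{\eta\in\R}\Big\{\eta+\frac{1}{1-\alpha}\,\E(X-\eta)^+\Big\},
\end{equation}
the leading example of \cite{HPH}. The case $\alpha=0$ is the expectation.
\end{example}

The printed theorem \cite[Theorem 1]{HPH} claims that Assumption \ref{as} guarantees a joint equilibrium. To state what is true, we say that a law-invariant $\rho$ has \emph{convex level sets} if, for all laws $F_1,F_2$ and all $\lambda\in(0,1)$,
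\[
\rho(F_1)=\rho(F_2)=r\ \Longrightarrow\ \rho\big(\lambda F_1+(1-\lambda)F_2\big)=r.
\]

\begin{theorem}\label{thm:main}
Under Assumption \ref{as}, there exist $x\in\X$ and $v^i\in\R^{\St}$, $i\in\I$, such that for all $i$, $s$ and $a^i$,
\begin{equation}\label{eq:system}
\psi^i_s(a^i,x^{-i}_s,v^i)\ge v^i(s),\qquad\text{with equality if }x^i_s(a^i)>0.
\end{equation}
Every such $x$ has the following properties.

(i) It is an equilibrium under sequential evaluation, for every choice of the $\sigma^i$.

(ii) Under joint evaluation, every pure stationary strategy that selects its actions from the supports of the $x^i_s$ is a best response to $x^{-i}$ in $\X^i$, from every initial state.

(iii) If all $\rho^i$ have convex level sets, then $x$ is a joint equilibrium.
\end{theorem}

\begin{proof}
(Proof sketch) Given numbers $z^i_s(a^i)$, choose the threshold $v^i(s)$ for which $x^i_s:=(v^i(s)-z^i_s)^+$ is a probability vector. Let $Q$ be the array of left-hand sides of (\ref{eq:system}). Because $\gamma<1$, the continuous map $z\mapsto Q-x$ sends a large cube into itself. At a fixed point, $Q=z+x=\max\{z,v\}$, which is (\ref{eq:system}). Properties (i)--(iii) then follow from (\ref{eq:compare}). The complete proof is in Appendix \ref{app:main}.
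\end{proof}

Part (ii) concerns the unmodified model of \cite{HPH}, and is a stationary version of Crawford's equilibrium in beliefs.

\section{The Scope of Joint Evaluation}

The two results of this section are not used to prove Theorem \ref{thm:main}. They measure how far it is from the printed statement. The first, proved in Appendix \ref{app:prop}, shows that the correction discards no equilibrium.

\begin{proposition}\label{prop:keep}
Under Assumption \ref{as}, every joint equilibrium $x$ satisfies (\ref{eq:system}) with $v^i=J^i(x)$. It is therefore also an equilibrium under sequential evaluation.
\end{proposition}

The second shows that the hypothesis of Theorem \ref{thm:main}(iii) is necessary.

\begin{theorem}\label{thm:sharp}
Let $\rho$ be a risk measure that satisfies Assumption \ref{as} in every game. The following are equivalent:

(a) every game in which each player uses either $\rho$ or the expectation has a joint equilibrium;

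(b) $\rho$ has convex level sets.
\end{theorem}

\begin{proof}
(Proof sketch) Theorem \ref{thm:main}(iii) shows that (b) implies (a). If (b) fails, then some mixture of two equally risky lotteries is strictly worse than both. A matching pennies game forces a player to use exactly this mixture. The complete proof is in Appendix \ref{app:sharp}.
\end{proof}

Condition (b) is restrictive; the convex risk measures that satisfy it are classified in \cite{DBBZ}.

\section{A CVaR Counterexample}\label{sec:example}

Consider the game with one state and the following costs, where Player 1's cost is listed first.
\begin{center}
\begin{tabular}{c|c|c|}
 & \emph{Left} & \emph{Right}\\ \hline
\emph{Up} & $1,\ 0$ & $-1,\ 1$\\ \hline
\emph{Down} & $0,\ 1$ & $0,\ 0$\\ \hline
\end{tabular}
\end{center}
Player 1 uses $\CVaR_\alpha$ with any $\alpha\in(0,1)$, and Player 2 uses CVaR at any level in $[0,1)$. All hypotheses of \cite[Theorem 1]{HPH} hold.

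\begin{proposition}
This game has no joint equilibrium.
\end{proposition}

\begin{proof}
With one state, $J^i(x)=\rho^i(c^i(A))/(1-\gamma)$, so it suffices to consider the one-shot game. Suppose that an equilibrium plays Up with probability $p$ and Left with probability $q$. The only best response to Up is Left, against which Down is strictly better. The only best response to Down is Right, against which Up is strictly better. Hence $0<p<1$.

Let $g_U(\eta)$ and $g_D(\eta)$ be the expressions in braces in (\ref{eq:cvar}) for Player 1's cost under Up and under Down. His equilibrium risk is
\[
m=\min_\eta\{p\,g_U(\eta)+(1-p)\,g_D(\eta)\}.
\]
Neither pure deviation is profitable, so $g_U\ge m$ and $g_D\ge m$ everywhere. Both functions therefore attain their minimum $m$ at a common point. Since $\alpha>0$, the function $g_D(\eta)=\eta+(-\eta)^+/(1-\alpha)$ has the unique minimizer $0$, with value $0$. Thus $0=m=g_U(0)=q/(1-\alpha)$, and $q=0$. But then Up costs $-1<m$, a contradiction.
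\end{proof}

The proof in \cite{HPH} breaks at its Lemmas 6 and 7. Take $\alpha=1/2$ and $q=1/4$. Up and Down both have risk $0$ and are best responses, while their even mixture has risk $1/4$. This contradicts Lemma 7 there, which says that best response sets are convex.

That lemma rests on Lemma 6, which places the risk envelope of a mixture inside the union of the two envelopes. Here the reference distribution of the mixture belongs to its own envelope, but it charges both rows and so belongs to neither of the other two. The proof of Lemma 6 picks an endpoint for each linear inequality, and different inequalities can pick different endpoints.

For $\alpha=1/2$, the multi-strategy $(p,q)=(1/2,1/4)$ does solve (\ref{eq:system}), so it is an equilibrium under sequential evaluation.

\section{Conclusion}

Risk-aware Markov games have stationary equilibria when each player evaluates his own randomization as a separate stage, and one application of Brouwer's theorem proves it. When all randomness is pooled, as in the formulas of \cite{HPH}, the same fixed point is an equilibrium in beliefs. Existence in the printed sense requires convex level sets, and it fails for CVaR.

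\appendix
\section{Appendix}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

We use Brouwer's theorem in its basic form: a continuous map of a cube $[-R,R]^N$ into itself has a fixed point.

\subsubsection*{Step 1: Show that $\psi^i_s$ is concave and continuous}

Define $\psi^i_s(q,w)$ for every $q\in\Pb(\A)$ by putting $q$ in place of $x_s$ in (\ref{eq:dual}). The continuity argument below is the one for concave functions on polytopes \cite{GKR}, written out for a simplex.

\begin{lemma}\label{lem}
The function $\psi^i_s(q,w)$ is finite, concave in $q$, and continuous in $(q,w)$.
\end{lemma}

\begin{proof}
We drop the indices $i$ and $s$. The set $\Gamma:=\{(q,\mu):q\in\Pb(\A),\ \mu\in\M(P_s(q))\}$ is compact and convex. Its fibre over a point mass $q$ is nonempty because risks are finite, so by convexity all its fibres are nonempty. The objective $g(\mu,w)$ in (\ref{eq:dual}) is continuous and concave in $\mu$. Hence the supremum is attained, and averaging maximizers shows that $\psi$ is concave in $q$.

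Since $\psi$ is $\gamma$-Lipschitz in $w$, it remains to fix $w$ and let $q_n\to q$. Compactness of $\Gamma$ gives $\limsup_n\psi(q_n,w)\le\psi(q,w)$. For the other direction, put $\lambda_n:=\min\{q_n(a)/q(a):q(a)>0\}\in[0,1]$. Then $\lambda_n\to1$, and $q_n=\lambda_nq+(1-\lambda_n)r_n$ for some $r_n\in\Pb(\A)$. By concavity,
\[
\psi(q_n,w)\ge\lambda_n\psi(q,w)+(1-\lambda_n)\min_{\mu\in\Pb(\A\times\St)}g(\mu,w)\longrightarrow\psi(q,w).\qedhere
\]
\end{proof}

\subsubsection*{Step 2: Apply Brouwer's fixed point theorem}

Let $K:=\max_{i,s,a}|c^i(s,a)|$ and $R:=(K+2)/(1-\gamma)$. Consider arrays $z=(z^i_s(a^i))_{i,s,a^i}$ with entries in $[-R,R]$. For each $i$ and $s$, define $v^i(s)\in\R$ and $x^i_s\in\Pb(\A^i)$ by
\[
x^i_s(a^i)=\big(v^i(s)-z^i_s(a^i)\big)^+,\qquad\sum_{a^i\in\A^i}x^i_s(a^i)=1.
\]
As a function of $v^i(s)$, the sum is continuous, zero up to $\min z^i_s$, strictly increasing afterwards, and at least $1$ at $\min z^i_s+1$. So $v^i(s)$ is uniquely determined, and $|v^i(s)|\le R+1$. It is nondecreasing in $z$ and shifts by $t$ when all entries of $z$ do, so it is $1$-Lipschitz in $z$.

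By Lemma \ref{lem}, the map
\[
H(z)^i_s(a^i):=\psi^i_s(a^i,x^{-i}_s,v^i)-x^i_s(a^i)
\]
is therefore continuous. Its entries have absolute value at most $K+\gamma(R+1)+1\le R$, so it has a fixed point $z$. At this point,
\[
\psi^i_s(a^i,x^{-i}_s,v^i)=z^i_s(a^i)+\big(v^i(s)-z^i_s(a^i)\big)^+=\max\{z^i_s(a^i),\,v^i(s)\}.
\]
The right-hand side is at least $v^i(s)$, and it equals $v^i(s)$ when $x^i_s(a^i)>0$. This is (\ref{eq:system}).

\subsubsection*{Step 3: Verify the equilibrium properties}

Let $(x,v)$ satisfy (\ref{eq:system}), and fix $i\in\I$ and $u^i\in\X^i$.

(i) The risk $\sigma^i$ of a random variable lies between its least and greatest values. So (\ref{eq:system}) gives, for all $s$,
\[
\hat\psi^i_s(u^i_s,x^{-i}_s,v^i)\ge v^i(s)=\hat\psi^i_s(x_s,v^i).
\]
By (\ref{eq:compare}), $\hat J^i(u^i,x^{-i})\ge v^i=\hat J^i(x)$.

(ii) Concavity and (\ref{eq:system}) give, for all $s$,
\[
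\psi^i_s(u^i_s,x^{-i}_s,v^i)\ge\sum_{a^i}u^i_s(a^i)\,\psi^i_s(a^i,x^{-i}_s,v^i)\ge v^i(s).
\]
Hence $J^i(u^i,x^{-i})\ge v^i$. If each $u^i_s$ is a pure action in the support of $x^i_s$, then both inequalities are equalities, and $J^i(u^i,x^{-i})=v^i$.

(iii) The law of $c^i(s,A)+\gamma v^i(S')$ under $x_s$ is a mixture of its laws under $(a^i,x^{-i}_s)$, with $a^i$ in the support of $x^i_s$. Each of these has risk $v^i(s)$. If level sets are convex, then so does the mixture. Thus $J^i(x)=v^i$, which is at most $J^i(u^i,x^{-i})$ by (ii). \qed

\subsection{Proof of Proposition \ref{prop:keep}}\label{app:prop}

Let $v^i=J^i(x)$, and suppose that $\psi^i_s(a^i,x^{-i}_s,v^i)<v^i(s)$ for some $i$, $s$ and $a^i$. Let $u^i$ play $a^i$ at $s$ and agree with $x^i$ elsewhere. The joint operator $T$ of $(u^i,x^{-i})$ satisfies $Tv^i\le v^i$, strictly at $s$. The reversed form of (\ref{eq:compare}) gives $J^i_s(u^i,x^{-i})<v^i(s)$, which is impossible at a joint equilibrium. This proves the inequalities in (\ref{eq:system}). By Lemma \ref{lem},
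\[
v^i(s)=\psi^i_s(x_s,v^i)\ge\sum_{a^i}x^i_s(a^i)\,\psi^i_s(a^i,x^{-i}_s,v^i),
\]
so they are equalities on the support of $x^i_s$. \qed

\subsection{Proof of Theorem \ref{thm:sharp}}\label{app:sharp}

The expectation has convex level sets, so (b) implies (a) by Theorem \ref{thm:main}(iii). Suppose that (b) fails. Choose finitely supported laws $F_1,F_2$ and $\lambda\in(0,1)$ with
\[
\rho(F_1)=\rho(F_2)=r,\qquad r':=\rho\big(\lambda F_1+(1-\lambda)F_2\big)\ne r.
\]

We build a game with two players, each with actions $\{1,2\}$. Player 1 uses $\rho$ and Player 2 uses the expectation. In the initial state, Player 1 pays $\varepsilon\ge0$ if the actions match and $0$ otherwise. Player 2 pays $0$ if they match, $1-\lambda$ at $(1,2)$, and $\lambda$ at $(2,1)$. The game then moves to an absorbing state labeled by a number $Y\sim F_{a^1}$. There Player 1 pays $(1-\gamma)Y/\gamma$ in every round and Player 2 pays nothing.

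Player 1's value in the absorbing state is $Y/\gamma$, so his discounted risk at the initial state is $\rho(\varepsilon\mathbf{1}\{A^1=A^2\}+Y)$. By Lemma \ref{lem}, this is concave in the probability $p$ with which he plays action 1 there. Taking $\varepsilon=0$ shows that $r'>r$. Now fix $0<\varepsilon<r'-r$, and suppose that a joint equilibrium exists. Player 2's actions 1 and 2 have expected costs $(1-p)\lambda$ and $p(1-\lambda)$.

\textbf{Case 1}: $p>\lambda$. Player 2 must play action 1. Player 1's risk is concave in his mixing probability, with value $r$ at $0$ and $r+\varepsilon$ at $1$. His only best response is $p=0$, a contradiction.

\textbf{Case 2}: $p<\lambda$. Player 2 must play action 2. In the same way, Player 1's only best response is $p=1$, a contradiction.

\textbf{Case 3}: $p=\lambda$. By monotonicity, Player 1's risk is at least $r'$, while either pure action gives at most $r+\varepsilon<r'$. This is again a contradiction.

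Hence (a) fails. \qed

\end{document}
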